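# STATISTICAL COOLING VERSUS ITERATIVE IMPROVEMENT: EXACT THRESHOLDS FOR BEATING A RANDOM ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aarts and van Laarhoven asked whether statistical cooling (simulated annealing) differs fundamentally from repeated iterative improvement. We answer this question for the task of beating a random assignment in weighted constraint satisfaction, with single-variable moves and a random start. The answer covers every finite set of constraints that is closed under relabelling of the arguments. Two explicit linear programs define thresholds $\tau_2\le\tau_1$. Iterative improvement is guaranteed a constant gain when the optimum exceeds the random value by more than $\tau_1$. For statistical cooling the threshold is also $\tau_1$ on unrestricted instances, but it is $\tau_2$ when no variable carries much more than the average weight. Above the thresholds, $O(n^2)$ steps of a suitable schedule suffice for $n$ variables. Below them there are instances that need exponential time, even with restarts and, for cooling, adaptive schedules. For Boolean constraints on three variables no polynomial-time algorithm has a threshold below $\tau_2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

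## 1. Introduction

Statistical cooling$^{1,2)}$ was put forward as a general optimization method, one that needs only a cost function and a simple rule for changing a configuration. Iterative improvement needs no more than that. Aarts and van Laarhoven$^{1)}$ found that a few hundred restarts of iterative improvement matched cooling on a 100-city tour, and they closed their paper by asking whether the two methods differ in any fundamental way.

The rigorous polynomial-time results known to us concern individual problems. There are guarantees for matchings$^{3)}$, planted bisections$^{4)}$ and spanning trees$^{5)}$. Chen et al.$^{6)}$ proved lower bounds for independent sets that allow adaptive schedules. Liu et al.$^{7)}$ showed that a chain far from equilibrium can still find large independent sets and cuts in triangle-free graphs, and can detect planted signals. We know of no earlier result that determines, across a general class of problems, where each of the two methods works.

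In this paper we do so for weighted constraint satisfaction problems whose set of constraints is closed under relabelling. For Boolean variables this is the usual convention that variables may be negated. Both algorithms start from a random configuration and change one variable at a time.

We take the basic task of approximation theory, which is to do better than a random assignment$^{8)}$. The *advantage* of a configuration is its value minus the mean value of a random one. The *threshold* of an algorithm is the largest optimal advantage that it can miss altogether. Above the threshold it secures a constant advantage on every large instance. Below it there are instances on which it gains as little as we please. We prove that the thresholds are as follows.

| | all instances | balanced instances |
|---|---|---|
| iterative improvement | $\tau_1$ | $\tau_1$ |
| statistical cooling, best schedule | $\tau_1$ | $\tau_2$ |

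An instance is balanced if no variable carries more than a fixed multiple of the average weight, the multiple being at least the arity of the constraints. The number $\tau_1$ is defined by a first-order condition at the random assignment, and $\tau_2$ by adding a second-order condition. In this sense iterative improvement is a first-order method, while cooling on a balanced instance is a second-order method and no more. Every instance can be balanced by duplicating variables.

For constraints on two variables $\tau_2=0$. Cooling on the balanced instance therefore beats the random assignment whenever a constant advantage exists, as Håstad$^{9)}$ did with semidefinite programming. For Boolean constraints on three variables $\tau_2$ is the best threshold of any efficient algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$; compare Zwick's semidefinite algorithms$^{10)}$. More generally, for almost satisfiable instances of a Boolean predicate, our second-order condition is the one under which Hast$^{11)}$ beat the random assignment with the semidefinite rounding of Charikar and Wirth$^{12)}$. What is new is that this condition describes exactly the power of statistical cooling.

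Several ideas come from earlier work. The use of entropy production to obtain local equilibrium is due to Holley$^{13)}$ and, in optimization, to Liu et al.$^{7)}$. Our second-order estimate is a discrete form of the classical identity between the mean curvature of a potential and the mean square of its force. Hiding a planted solution by cancelling or reversing its attraction is familiar from random satisfiability$^{14,15)}$. The order of the first non-vanishing derivative also governs gradient methods in random inference problems$^{16)}$.

Section 2 defines the algorithms and the thresholds. The guarantees for iterative improvement and for statistical cooling are proved in secs 3 and 4. Section 5 gives the matching lower bounds, with one lemma deferred to the appendix. Examples follow in sec. 6, and sec. 7 treats balancing and optimality. Section 8 summarizes the results.

## 2. Problems, algorithms and thresholds

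Let $D=\{1,\dots,q\}$ be a set of labels, $q\ge2$. Let $\Gamma$ be a finite set of functions $f:D^k\to[0,1]$, not all constant. We assume that $\Gamma$ is *closed under relabelling*: if $f\in\Gamma$ and $\pi=(\pi_1,\dots,\pi_k)$ is a tuple of permutations of $D$, then $(f\circ\pi)(y)=f(\pi_1y_1,\dots,\pi_ky_k)$ is in $\Gamma$.

An instance on $n$ variables is a function

$$F(x)=\sum_e w_e f_e(x_e),\qquad x\in D^n, \tag{1}$$

which is to be maximized. Here $f_e\in\Gamma$, $x_e$ is a tuple of $k$ distinct variables, $w_e\ge0$ and $\sum_ew_e=1$. With $u$ the uniform distribution on $D^n$, put

$$A(x)=F(x)-\mathrm E_uF,\qquad A^*=\max_xA(x). \tag{2}$$

The weight of variable $i$ is $d_i=\sum_{e\ni i}w_e$. The instance is *$\Lambda$-balanced* if $d_i\le\Lambda k/n$ for all $i$.

We take $-H=-nF$ as the cost function. The initial configuration $X_0$ has law $u$. In step $t$ a variable $i$ and a label $a$ are drawn uniformly. The move from $x=X_t$ to $x^{i\to a}$, in which variable $i$ has label $a$, is accepted with probability

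$$\min\{1,\exp(\beta_t[H(x^{i\to a})-H(x)])\}. \tag{3}$$

Our $\beta_t\in[0,\infty]$ is the reciprocal of the control parameter of ref. 1. As in that paper, *iterative improvement* is the case $\beta_t=\infty$, in which a move is accepted exactly when $F$ does not decrease. A schedule is *adaptive* if $\beta_t$ may depend on the instance and on everything that happened before the proposal of step $t$. It need not be monotone.

Every function on a product of copies of $D$ has a unique orthogonal decomposition $f=\sum_Sf_S$. Here $f_S$ depends only on the coordinates in $S$ and averages to zero over each of them. Write $f^{(j)}=\sum_{|S|=j}f_S$. The variables of a constraint are distinct, so $F^{(j)}=\sum_ew_ef_e^{(j)}$.

A *profile* is a probability distribution $\mu$ on pairs $(f,y)\in\Gamma\times D^k$. Its polynomial is

$$\varphi_\mu(m)=\sum_{j=1}^km^j\,\mathrm E_\mu f^{(j)}(y). \tag{4}$$

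For $0\le m\le1$ this is the advantage that remains if each coordinate of $y$ is kept with probability $m$ and randomized otherwise. The thresholds are

$$\tau_1=\max\{\varphi_\mu(1):\varphi_\mu'(0)=0\}, \tag{5}$$

$$\tau_2=\max\{\varphi_\mu(1):\varphi_\mu'(0)=0,\ \varphi_\mu''(0)\le0\}. \tag{6}$$

These are linear programs that depend on $\Gamma$ alone. Taking $y$ uniform shows that they are feasible and that $0\le\tau_2\le\tau_1$.

**Lemma 1**

There is a constant $B=B(\Gamma)$ such that, for every instance and every $x$,

$$A(x)\le\tau_1+B|F^{(1)}(x)|,\qquad A(x)\le\tau_2+B\big(|F^{(1)}(x)|+F^{(2)}(x)_+\big). \tag{7}$$

*Proof*

Linear programming duality gives real numbers $\lambda,\lambda'$ and $\lambda''\ge0$ such that, for all $(f,y)$,

$$f(y)-f_\emptyset\le\tau_1+\lambda f^{(1)}(y),\qquad f(y)-f_\emptyset\le\tau_2+\lambda'f^{(1)}(y)+\lambda''f^{(2)}(y).$$

Average these inequalities over the constraints. ∎

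## 3. Iterative improvement

A linear part of $F$ is felt at the random start, and it cannot be exhausted until a constant fraction of the variables has been visited.

**Theorem 1**

There is a constant $c=c(\Gamma)>0$ such that, on every instance with $A^*\ge\tau_1+\gamma$, $\gamma>0$, iterative improvement satisfies $\mathrm EA(X_t)\ge c\gamma^2$ for all $t\ge n$.

*Proof*

Let $x^*$ be optimal and put

$$Z(x)=\sum_i\frac1q\sum_a\big(F(x^{i\to a})-F(x)\big)_+ .$$

The expected gain in step $t$ is $\mathrm EZ(X_t)/n\ge0$. For uniform $x$ and $a$ the difference $F(x^{i\to a})-F(x)$ is symmetrically distributed, and its mean given $a$ is $F_{\{i\}}(a)$. Hence, by eq. (7),

$$Z_0:=\mathrm EZ(X_0)\ge\frac1{2q}\sum_i|F_{\{i\}}(x_i^*)|\ge\frac{|F^{(1)}(x^*)|}{2q}\ge\frac{\gamma}{2qB}. \tag{8}$$

The difference $|Z(x)-Z(x')|$ is at most $2k$ times the weight of the constraints on whose variables $x$ and $x'$ differ. A given constraint is touched in the first $t$ steps with probability at most $kt/n$. Thus $\mathrm EZ(X_t)\ge Z_0-2k^2t/n$, which is at least $Z_0/2$ for $0\le t\le Z_0n/(4k^2)$. Since $Z_0\le k$, these steps are among the first $n$. Together they gain at least $Z_0^2/(8k^2)$. ∎

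## 4. Statistical cooling

In this section the instance is $\Lambda$-balanced. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $\Gamma$ and $\Lambda$.

**Theorem 2**

Fix in advance any schedule with

$$0<\beta_0\le1,\qquad 0\le\beta_{t+1}-\beta_t\le\frac1{6qn^2}. \tag{9}$$

On every $\Lambda$-balanced instance with $A^*\ge\tau_2+\gamma$, $\gamma>0$, and $n\ge C\gamma^{-6}$, statistical cooling satisfies

$$\mathrm EA(X_t)\ge c\gamma^7\qquad\text{whenever }\beta_t\ge C/\gamma. \tag{10}$$

For example, the schedule $\beta_t=(t+1)/(6qn^2)$ needs $O(n^2/\gamma)$ steps and no knowledge of $\gamma$.

The proof does not assume that the chain approaches its stationary distribution. We show that most of the time each variable is nearly in equilibrium given the others. A distribution with this property cannot have almost full entropy if $F$ has a substantial linear or positive quadratic part. Finally, a loss of entropy during cooling forces a gain in $F$.

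### 4.1. Entropy and local equilibrium

Define the centred local field and the local equilibrium law by

$$h_i(x;a)=H(x^{i\to a})-\frac1q\sum_bH(x^{i\to b}),\qquad p_i(x;\cdot)=\sigma(\beta h_i(x;\cdot)), \tag{11}$$

where $\sigma(z)_a=e^{z_a}/\sum_be^{z_b}$. Neither depends on $x_i$. For a distribution $\nu$ on $D^n$ let $\nu_i(x;\cdot)$ be the conditional law of variable $i$ given the others. With KL denoting relative entropy, put

$$K=\frac1n\mathrm{KL}(\nu\|u),\qquad \eta=\frac1n\sum_i\mathrm E_\nu\mathrm{KL}(\nu_i\|p_i). \tag{12}$$

We write $K_t$ and $\eta_t$ when $\nu$ is the law of $X_t$ and $\beta=\beta_t$.

**Lemma 2**

For a schedule satisfying eq. (9),

$$1\ge\mathrm EA(X_t)\ge\sum_{s=0}^{t-1}\frac{\eta_s}{qn\beta_s}+\sum_{s=1}^{t}K_s\Big(\frac1{\beta_{s-1}}-\frac1{\beta_s}\Big). \tag{13}$$

*Proof*

Let $u_\beta\propto e^{\beta H}$ be the stationary distribution. Given that variable $i$ is chosen, its next label is $a$ with probability at least $p_i(x;a)/q$. The update of $i$ is therefore a mixture of two kernels that preserve $u_\beta$. One of them has weight $1/q$ and redraws $x_i$ from $p_i$.

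By the chain rule, redrawing lowers $\mathrm{KL}(\nu\|u_\beta)$ by $\mathrm E_\nu\mathrm{KL}(\nu_i\|p_i)$. The other kernel does not raise it. By convexity, one step lowers it by at least $\eta/q$.

Now $\Psi=\mathrm E_\nu A-K/\beta$ equals $-\mathrm{KL}(\nu\|u_\beta)/(n\beta)$ plus a term independent of $\nu$. So step $s$ raises $\Psi$ by at least $\eta_s/(qn\beta_s)$. Replacing $\beta_{s-1}$ by $\beta_s$ raises it by $K_s(1/\beta_{s-1}-1/\beta_s)$. Initially $\Psi=0$, and always $\Psi\le\mathrm E_\nu A\le1$. ∎

### 4.2. The first-order estimate

In this subsection and the next, fix $\beta\ge1$, a distribution $\nu$ and a configuration $x^*$. Put

$$\xi=\sqrt K+\sqrt\eta,\qquad \zeta=\sqrt{\beta\xi}+\beta\xi. \tag{14}$$

For $i\ne j$ define

$$J_{ij}(x;a,b)=h_j(x^{i\to a};b)-\frac1q\sum_{a'}h_j(x^{i\to a'};b). \tag{15}$$

This array is centred in both $a$ and $b$ and does not depend on $x_i$ or $x_j$. We write $\|\cdot\|$ for the root mean square over labels. Let $W_{ij}=n\sum_{e\ni i,j}w_e$. Balance gives

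$$\|h_i\|\le C,\qquad\|J_{ij}\|\le CW_{ij},\qquad\sum_{j\ne i}W_{ij}\le C. \tag{16}$$

We use four functions of $x$:

$$V=\frac1n\sum_ih_i(x;x_i),\qquad U=\frac1n\sum_i\|h_i\|,$$

$$T=\frac1n\sum_{i\ne j}\|J_{ij}\|^2,\qquad Q=\frac1n\sum_{i\ne j}J_{ij}(x;x_i^*,x_j^*). \tag{17}$$

Changing one variable $x_l$ changes each of them by at most $C/n$. Indeed, $h_i$ changes by at most $CW_{il}$, and $J_{ij}$ by at most $Cn\sum_{e\ni i,j,l}w_e$. These bounds sum to $O(nd_l)=O(1)$, and the term $h_l(x;x_l)$ is itself bounded.

Marton's inequality (ref. 17, ch. 8) states that, if a function changes by at most $C/n$ under any change of one variable, then its means under $\nu$ and $u$ differ by at most $C\sqrt{K/2}$. Therefore

$$|\mathrm E_\nu Y-\mathrm E_uY|\le C\xi\qquad\text{for }Y=V,U,T,Q. \tag{18}$$

Under $u$ the mean of $h_i(x;a)$ is $nF_{\{i\}}(a)$, and the mean of $J_{ij}(x;a,b)$ is $nF_{\{i,j\}}(a,b)$. Hence

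$$\mathrm E_uV=0,\qquad \mathrm E_uU\ge q^{-1/2}|F^{(1)}(x^*)|,\qquad \mathrm E_uQ=2F^{(2)}(x^*). \tag{19}$$

Since $H_S=0$ for $|S|>k$, orthogonality also gives

$$\mathrm E_uT=\frac1n\sum_S|S|(|S|-1)\,\mathrm E_uH_S^2\le\frac kn\sum_i\mathrm E_u\|h_i\|^2\le C\,\mathrm E_uU. \tag{20}$$

**Lemma 3**

Each of $\mathrm E_\nu U$, $\mathrm E_\nu T$ and $|F^{(1)}(x^*)|$ is at most $C\zeta/\beta$.

*Proof*

Every centred vector $z\in\mathbb R^D$ satisfies

$$\sum_a\sigma(z)_az_a\ge c\min\{\|z\|^2,\|z\|\}. \tag{21}$$

To see this, note that $\sum_a\sigma(sz)_az_a$ vanishes at $s=0$. Its derivative in $s$ is the variance of $z$ under $\sigma(sz)$. This is non-negative, and it is at least $c\|z\|^2$ while $s\|z\|\le1$.

Let $\delta_i=\sum_a|\nu_i(x;a)-p_i(x;a)|$. By Pinsker's inequality,

$$\frac1n\sum_i\mathrm E_\nu\delta_i^2\le2\eta. \tag{22}$$

In the $i$-th term of $\mathrm E_\nu V$, replace the conditional law $\nu_i$ by $p_i$. The total error is at most $C\sqrt\eta$. Since $\mathrm E_\nu V\le C\xi$ by eqs (18) and (19), eq. (21) yields

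$$\frac1n\sum_i\mathrm E_\nu\min\{\|\beta h_i\|^2,\|\beta h_i\|\}\le C\beta\xi .$$

Apply the Cauchy–Schwarz inequality to the part where $\|\beta h_i\|\le1$. This gives $\beta\,\mathrm E_\nu U\le C\zeta$. The other two bounds follow from eqs (18)–(20), because $\xi\le\zeta/\beta$. ∎

### 4.3. The second-order estimate

**Lemma 4**

$$F^{(2)}(x^*)\le C\Big(\frac{1+n\eta}{\beta}+\zeta\Big). \tag{23}$$

*Proof*

Consider the fluctuation of the configuration in the direction of $x^*$:

$$s_i(x)=\mathbf 1[x_i=x_i^*]-p_i(x;x_i^*),\qquad G=\sum_is_i. \tag{24}$$

By eq. (16), changing one variable changes $G$ by at most $C\beta$. Put

$$v_i(a)=p_i(x;a)\big(\mathbf 1[a=x_i^*]-p_i(x;x_i^*)\big),\qquad m_{ij}=\sum_av_i(a)\,s_j(x^{i\to a}).$$

In the $i$-th term of $\mathrm E_\nu G^2=\sum_i\mathrm E_\nu s_iG$, replace $\nu_i$ by $p_i$. The term becomes $\sum_j\mathrm E_\nu m_{ij}$, with an error of at most $\mathrm E_\nu[\delta_i(|G|+C\beta)]$. By eq. (22),

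$$\mathrm E_\nu G^2\le\sum_{i,j}\mathrm E_\nu m_{ij}+n\sqrt{2\eta}\,\Big(\sqrt{\mathrm E_\nu G^2}+C\beta\Big).$$

Since $y^2-n\sqrt{2\eta}\,y\ge-n^2\eta/2$ for every real $y$, we obtain

$$\frac1n\sum_{i,j}\mathrm E_\nu m_{ij}\ge-\frac{n\eta}2-C\beta\sqrt\eta. \tag{25}$$

The diagonal term $m_{ii}$ is the variance of an indicator, so $m_{ii}\le1$.

For $i\ne j$ write $h_j(x^{i\to a};\cdot)=\bar h+J_{ij}(x;a,\cdot)$. Here $\bar h$ does not depend on $a$, and $\|\bar h\|\le\|h_j\|+C\|J_{ij}\|$. The map $\sigma$ has bounded first and second derivatives, and its derivative at $0$ sends a centred vector $z$ to $z/q$. Therefore

$$s_j(x^{i\to a})=\bar s-\frac\beta qJ_{ij}(x;a,x_j^*)+O\big(\beta^2\|J_{ij}\|(\|h_j\|+\|J_{ij}\|)\big),$$

with $\bar s$ independent of $a$. Furthermore $|v_i(a)|\le1$, $\sum_av_i(a)=0$ and

$$v_i(a)=\frac1q\Big(\mathbf 1[a=x_i^*]-\frac1q\Big)+O(\beta\|h_i\|).$$

As $J_{ij}$ is centred in $a$, it follows that

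$$m_{ij}=-\frac\beta{q^2}J_{ij}(x;x_i^*,x_j^*)+O\big(\beta^2W_{ij}(\|h_i\|+\|h_j\|)+\beta^2\|J_{ij}\|^2\big). \tag{26}$$

Insert this in eq. (25) and use eq. (16):

$$\frac\beta{q^2}\mathrm E_\nu Q\le1+\frac{n\eta}2+C\beta\sqrt\eta+C\beta^2(\mathrm E_\nu U+\mathrm E_\nu T).$$

By Lemma 3 and $\sqrt\eta\le\xi\le\zeta$, this gives $\mathrm E_\nu Q\le C((1+n\eta)/\beta+\zeta)$. Equations (18) and (19) complete the proof. ∎

### 4.4. Proof of Theorem 2

Take $x^*$ optimal, and note that $\gamma\le1$. Lemmas 1, 3 and 4 show that, for every $\nu$ and every $\beta\ge1$,

$$\gamma\le C\Big(\frac{1+n\eta}\beta+\zeta\Big). \tag{27}$$

Let $\beta_*=C_0/\gamma\ge1$, with $C_0$ sufficiently large. Suppose that $\beta_*\le\beta\le3\beta_*$ and $\eta\le1/n$. Then eq. (27) gives $\zeta\ge c\gamma$, hence $\beta\xi\ge c\gamma^2$ and $\xi\ge c\gamma^3$. Since $\sqrt\eta\le n^{-1/2}$ and $n\ge C\gamma^{-6}$, we conclude that

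$$K\ge c\gamma^6. \tag{28}$$

Now let $\beta_t>3\beta_*$, and consider the times $s\ge1$ with $\beta_*\le\beta_s\le3\beta_*$. All of them precede $t$, and their increments $\beta_s-\beta_{s-1}$ add up to at least $3\beta_*/2$.

By the first sum in eq. (13), at most $3qn^2\beta_*$ of these times have $\eta_s>1/n$. By eq. (9) their increments add up to at most $\beta_*/2$. So eq. (28) holds at a set of times whose increments add up to at least $\beta_*$. The second sum in eq. (13) is then at least $c\gamma^6\beta_*/(3\beta_*)^2$, which is of order $\gamma^7$. ∎

## 5. Limitations of the algorithms

Call a family of instances with $n\to\infty$ *$\varepsilon$-hard* for an algorithm if there is a $c>0$ such that

$$\Pr\{A(X_t)\ge\varepsilon\text{ for some }t\le e^{cn}\}\le e^{-cn}. \tag{29}$$

With high probability, the best configuration seen in $e^{cn/2}$ independent runs of this length then still has advantage below $\varepsilon$.

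**Theorem 3**

For every $\varepsilon\in(0,1)$ there are

(i) $k$-balanced instances with $A^*\ge\tau_1-\varepsilon$ that are $\varepsilon$-hard for iterative improvement;

(ii) instances with $A^*\ge\tau_1-\varepsilon$ that are $\varepsilon$-hard for statistical cooling with every adaptive schedule;

(iii) $k$-balanced instances with $A^*\ge\tau_2-\varepsilon$ that are $\varepsilon$-hard for statistical cooling with every adaptive schedule.

The constant $c$ in eq. (29) depends only on $\Gamma$ and $\varepsilon$.

The imbalance of the instances in (ii) grows as $\varepsilon$ decreases, so there is no conflict with Theorem 2. Throughout the proof $n$ is taken large after all other parameters have been fixed.

### 5.1. Planting a profile

Let $\mu$ be a profile and write $\varphi=\varphi_\mu=\sum_j\varphi_jm^j$. Take a set of variables with target labels $x_i^*$ and probability weights $\omega_i=O(1/n)$. Generate a random constraint as follows.

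(a) Draw $(f,y)$ from $\mu$.

(b) Draw $i_1,\dots,i_k$ independently from $\omega$, conditioned on being distinct.

(c) Draw independent uniform permutations $\pi_l$ subject to $\pi_l(x^*_{i_l})=y_l$, and apply $f\circ\pi$ to the variables $i_1,\dots,i_k$.

Let $F_\mu$ be the instance in which each constraint has its probability as its weight, and let $A_\mu$ be its advantage. Define the overlap with the target by

$$M(x)=\sum_i\omega_io_i(x),\qquad o_i(x)=\begin{cases}1&\text{if }x_i=x_i^*,\\-1/(q-1)&\text{otherwise.}\end{cases} \tag{30}$$

**Lemma 5**

We have $A_\mu(x^*)=\varphi(1)$ and $A_\mu(x)=\varphi(M(x))+O(1/n)$. A move of variable $i$ that changes $o_i$ by $\Delta$ changes $F_\mu$ by

$$\omega_i\Delta\,\big(\varphi'(M(x))+O(1/n)\big). \tag{31}$$

*Proof*

The label $\pi_l(x_{i_l})$ equals $y_l$ if variable $i_l$ has its target label. Otherwise it is uniform on the remaining labels. Averaging over $\pi$ therefore turns $f_S$ into $f_S(y)\prod_{l\in S}o_{i_l}$. The indices are exchangeable, so

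$$A_\mu(x)=\sum_{j\ge1}\varphi_j\,\mathrm E[o_{i_1}\cdots o_{i_j}].$$

This is affine in $o_i$, with slope $\sum_jj\varphi_j\Pr\{i_1=i\}\,\mathrm E[o_{i_2}\cdots o_{i_j}\mid i_1=i]$. Independent draws collide with probability $O(1/n)$, also when $i_1=i$ is given. All three statements follow. ∎

### 5.2. Constraints with a quadratic part

We first prove (iii) when $f^{(2)}\ne0$ for some $f\in\Gamma$.

Give $y$ the density $1-\lambda f^{(2)}(y)$ with respect to the uniform law, with $\lambda>0$ small. By orthogonality this profile has $\varphi'(0)=0$ and $\varphi''(0)<0$. Mix it, with weight $\varepsilon/2$, into a maximizer of eq. (6). The resulting profile $\mu$ satisfies

$$\varphi'(0)=0,\qquad\varphi''(0)<0,\qquad\varphi(1)\ge\tau_2-\varepsilon. \tag{32}$$

Take $F=F_\mu$ with $\omega_i=1/n$, which is a 1-balanced instance. Choose $r\in(0,1/q)$ such that $m\varphi'(m)<0$ for $0<|m|\le r$. As long as $|M|\le r$, we have $A\le O(1/n)$.

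A proposal changes $nM$ by $0$ or $\pm q/(q-1)$. If a fraction $\alpha$ of the variables have their target label, a decrease is proposed with probability $\alpha(q-1)/q$ and an increase with probability $(1-\alpha)/q$. The difference of these probabilities is $(q-1)M/q$.

In the band $r/3\le|M|\le r$, eq. (31) shows that every move of $M$ towards zero raises $F$. Such a move is accepted whatever $\beta_t$ is. A step away from zero is thus at most $1-r/6$ times as likely as a step towards it. Consequently $e^{\lambda'n|M|}$ is a supermartingale inside the band, for some $\lambda'=\lambda'(r,q)>0$.

Each time the chain enters the band from the inside, it leaves on the outside with probability $O(e^{-2\lambda'rn/3})$. By Hoeffding's inequality $|M(X_0)|<r/3$, except with exponentially small probability. A union bound over the entry times proves eq. (29).

### 5.3. Anchoring the variables

In the remaining cases $M=0$ need not be a local maximum of $\varphi$. We add constraints of small total weight that dominate the decision about each single move.

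**Lemma 6**

Some convex combination $g$ of members of $\Gamma$ has an argument such that changing it always changes $g$ by at least $g_0>0$, whatever the other $k-1$ arguments are.

*Proof*

Choose $f\in\Gamma$ and $S\ne\emptyset$ with $f_S\ne0$. Let $\chi:D\to\mathbb R$ be centred, injective and nowhere zero, and put $\chi_S(y)=\prod_{l\in S}\chi(y_l)$. Let $\psi(\pi)=\langle f_S\circ\pi,\chi_S\rangle$, with the inner product of the uniform law.

Average over all tuples $\pi$. For $S'\ne S$ the average of $\psi(\pi)\,f_{S'}\circ\pi$ is zero, as one sees by first averaging over a $\pi_l$ with $l$ in exactly one of $S$ and $S'$. For $S'=S$, Schur orthogonality for the irreducible representation on centred functions gives $(q-1)^{-|S|}\langle f_S,f_S\rangle\chi_S$.

The function $\psi$ has mean zero. For small $\lambda>0$ the average of $(1+\lambda\psi(\pi))\,f\circ\pi$ is therefore a convex combination. It equals $f_\emptyset$ plus a positive multiple of $\chi_S$, so any argument in $S$ has the required property. ∎

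A *cell* consists of $q$ *leaves*, with target labels $1,\dots,q$, and $k-1$ *anchors*. Take $R$ classes of disjoint cells, with $N_\ell=2^\ell N$ cells in class $\ell=1,\dots,R$. A leaf of class $\ell$ has weight $\omega^{(\ell)}=1/(RqN_\ell)$.

Let $\mu$ be a profile with $\varphi'(0)=0$, and plant it on the leaves. With $\theta=\min\{\varepsilon/2,1/q\}$ put

$$F=(1-\theta)F_\mu+\theta\sum_{\text{leaves }i}\omega_i\,g(x_i,\text{anchors of the cell of }i), \tag{33}$$

where the leaf occupies the argument given by Lemma 6. Then

$$A^*\ge\varphi(1)-\varepsilon,\qquad A(x)\le|\varphi(M(x))|+\varepsilon/2+O(1/n). \tag{34}$$

If $R=1$, every variable has weight at most $k/(qN_1)$, and $n=(q+k-1)N_1\le kqN_1$. The instance is then $k$-balanced.

For $r\in(0,1)$ we have $|\varphi'|\le\rho$ on $[-r,r]$, with $\rho=C_1r$ and $C_1=C_1(\Gamma)>0$. If $\varphi''(0)=0$ we may take $\rho=C_1r^2$. We choose $r$ so small that

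$$|\varphi|\le\varepsilon/4\text{ on }[-r,r],\qquad3\rho\le\theta g_0/2. \tag{35}$$

By eq. (34) it suffices to show that $|M|$ stays at most $r$.

The *reference rule* is the acceptance rule (3) computed from the second term of eq. (33) alone. For moves of anchors it agrees with the true rule. Let $\kappa_\ell(t)$ be the largest difference between the two acceptance probabilities, over the moves of leaves of class $\ell$ at time $t$.

Suppose $|M(X_t)|\le r$. By eq. (31), changing a leaf of class $\ell$ changes $F$ by $\omega^{(\ell)}(\theta\Delta g+\vartheta)$, where $|\Delta g|\ge g_0$ and $|\vartheta|\le3\rho$. By eq. (35) the term $\vartheta$ cannot alter the sign. Hence $\kappa_\ell(t)=0$ if $\beta_t=\infty$.

For finite $\beta_t$ put $\alpha_\ell=\beta_tn\omega^{(\ell)}$. The mean value theorem gives

$$\kappa_\ell(t)\le3\rho\,\alpha_\ell e^{-\alpha_\ell\theta g_0/2}\le6\rho\int_{\alpha_\ell/2}^{\alpha_\ell}e^{-s\theta g_0/2}\,\mathrm ds .$$

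Since $\alpha_{\ell+1}=\alpha_\ell/2$, these intervals do not overlap. So, for every value of $\beta_t$,

$$\frac1R\sum_{\ell=1}^R\kappa_\ell(t)\le\frac{12\rho}{\theta g_0R}. \tag{36}$$

This estimate explains the role of balance. At any one temperature, most classes are either too hot or too cold to respond to the planted solution.

**Lemma 7**

There is a constant $c_0=c_0(q,k)>0$ with the following property. Suppose that, under some adaptive schedule,

$$\frac1R\sum_\ell\kappa_\ell(t)\le\frac{c_0r}{\ln(3/r)}\qquad\text{whenever }|M(X_t)|\le r. \tag{37}$$

Then, for large $n$, with probability at least $1-e^{-cn}$ we have $|M(X_t)|\le r$ for all $t\le e^{cn}$. Here $c>0$ depends only on $q,k,r$ and $R$.

The proof is given in the appendix.

### 5.4. Proof of Theorem 3

*ad (i)* Take a maximizer of eq. (5), $R=1$, and $r$ as in eq. (35). For iterative improvement the left side of eq. (37) is zero.

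*ad (ii)* Take the same profile and the same $r$. By eq. (36), eq. (37) holds for every schedule once the constant $R$ is large enough.

*ad (iii)* In view of subsec. 5.2 we may assume that $f^{(2)}=0$ for all $f\in\Gamma$. A maximizer of eq. (6) then has $\varphi''(0)=0$, so $\rho=C_1r^2$. Take $R=1$. Since $r\ln(3/r)\to0$ as $r\downarrow0$, eq. (36) implies eq. (37) for every schedule once $r$ is small enough.

In each case Lemma 7 and eqs (34) and (35) give the assertion. ∎

Iterative improvement is itself one of the schedules. Theorems 1, 2 and 3 therefore establish all four entries of the table in sec. 1.

## 6. Examples

If $k=2$, then $\varphi_\mu(1)=\varphi_\mu'(0)+\varphi_\mu''(0)/2$, so $\tau_2=0$ for every alphabet. On the other hand, if no $f\in\Gamma$ has a linear part, then $\tau_1$ equals the largest possible advantage $\max(f(y)-f_\emptyset)$. Unique games, whose constraints are $\mathbf 1[x_j=\pi(x_i)]$, have both properties.

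Next let $D=\{-1,1\}$ and $k=3$, and write $f^{(3)}(y)=\hat f_3\,y_1y_2y_3$. Then

$$\tau_2=\max_{f\in\Gamma}|\hat f_3|. \tag{38}$$

Indeed, the conditions in eq. (6) give $\varphi_\mu(1)\le\mathrm E_\mu f^{(3)}(y)$. The value in eq. (38) is attained by taking $y$ uniform on one parity class.

Further values are listed below.

| constraint | largest possible advantage | $\tau_1$ | $\tau_2$ |
|---|---|---|---|
| unique games | $1-1/q$ | $1-1/q$ | $0$ |
| 2-SAT | $1/4$ | $1/4$ | $0$ |
| not-all-equal 3-SAT | $1/4$ | $1/4$ | $0$ |
| majority of three | $1/2$ | $1/4$ | $1/4$ |
| 3-SAT | $1/8$ | $1/8$ | $1/8$ |
| conjunction of $k$ literals, $k$ odd | $1-2^{-k}$ | $\frac12-2^{-k}$ | $\frac1{k+1}-2^{-k}$ |

For 2-SAT the linear part vanishes when exactly one literal is true. Not-all-equal has no linear or cubic part, and majority has no quadratic part.

For the last row put $\Sigma=y_1+\dots+y_k$. The first-order condition is $\mathrm E\Sigma=0$, under which the maximum of $\Pr\{\Sigma=k\}$ is $1/2$. The second-order condition adds $\mathrm E\Sigma^2\le k$. Then $\mathrm E(\Sigma+1)^2\le k+1$, so $\Pr\{\Sigma=k\}\le1/(k+1)$, with equality for a law on $\{k,-1\}$. Thus iterative improvement is sure to beat the random assignment only if more than half of the weight can be satisfied. For cooling on balanced instances any fraction above $1/(k+1)$ suffices.

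Cooling is not always the best method. Consider the Boolean constraint $3y_1+y_2+\dots+y_5>0$. It has no quadratic part, and its linear part $(7y_1+y_2+\dots+y_5)/16$ takes both signs on satisfying assignments. Hence $\tau_2=1/2$, and cooling can fail on almost satisfiable balanced instances. Yet Austrin, Benabbas and Magen$^{18)}$ give an efficient algorithm that beats the random assignment on almost satisfiable instances of this "monarchy" predicate.

## 7. General application

The balance required in Theorem 2 can always be arranged. Replace variable $i$ by $\lfloor nd_i/k\rfloor+1$ copies. Spread the weight of each constraint evenly over all ways of choosing one copy of each of its variables. The new instance has at most $2n$ variables, each of weight at most $k/n$, so it is 2-balanced.

To return to the original instance, read each variable from an independently chosen random copy. The expected value of the result equals the value of the configuration of copies. In particular the two instances have the same random value and the same optimum.

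**Corollary**

(i) For every $\Gamma$ as in sec. 2, duplication followed by cooling with the linear schedule of sec. 4 gives expected advantage at least $c\gamma^7$ in $O(n^2/\gamma)$ steps. This holds on every instance with $A^*\ge\tau_2+\gamma$ and $n\ge C\gamma^{-6}$.

(ii) Let $q=2$ and $k=3$, and let $\gamma,c>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has expected advantage at least $c$ on all large instances with $A^*\ge\tau_2-\gamma$.

*Proof*

Part (i) is Theorem 2 with $\Lambda=2$.

For (ii) we use Håstad's theorem$^{8)}$ on systems of parity equations with three variables each. For every $\delta>0$ it is NP-hard to distinguish systems in which a fraction $1-\delta$ of the equations can be satisfied from systems in which at most $1/2+\delta$ can.

Let $f$ attain the maximum in eq. (38). Averaging $f$ over the four patterns of negations of a given parity produces $f_\emptyset\pm\tau_2\,y_1y_2y_3$, with either sign available. Replace each equation by the appropriate average. The two cases become $A^*\ge\tau_2(1-2\delta)$ and $A^*\le2\delta\tau_2$. For small $\delta$ the supposed algorithm finds advantage at least $c/2$ with probability at least $c/2$ in the first case, and never in the second. ∎

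## 8. Summary and conclusions

For weighted constraint problems closed under relabelling, with single-variable moves and a random start, we have determined when each algorithm is certain to beat a random assignment.

(i) Iterative improvement has the first-order threshold $\tau_1$, and restarts do not lower it.

(ii) On unrestricted instances no cooling schedule has a lower threshold.

(iii) On balanced instances a linear schedule reaches the second-order threshold $\tau_2$, and no schedule does better.

By this measure, statistical cooling is fundamentally stronger than iterative improvement exactly when $\tau_2<\tau_1$, and the gain depends on a balanced formulation of the problem.

The theorems do not determine the best advantage obtainable above the thresholds, and the exponent 7 has not been optimized. The guarantee of Theorem 2 is for schedules fixed in advance, whereas the lower bounds also cover adaptive schedules such as that of ref. 1. Larger moves, and configuration spaces with hard constraints such as the set of tours, are not covered.

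## Appendix

*Proof of Lemma 7*

Here $C$ and $c_1$ depend only on $q$ and $k$. A cell has the finite state space $\Omega=D^{q+k-1}$. Let the row vector $\mathbf p_t^\ell$ be the empirical distribution of the states of the cells of class $\ell$ at time $t$. Let $Y:\Omega\to[-1,1]$ be the mean of $o_i$ over the leaves of a cell. Then

$$M(X_t)=\frac1R\sum_\ell\mathbf p_t^\ell Y. \tag{A1}$$

Let $P_t^\ell$ be the transition matrix of one cell of class $\ell$ under the reference rule at $\beta_t$, each proposal in the cell having probability $1/(nq)$. Every row of $P_t^\ell-I$ has $\ell_1$-norm at most $C/n$. We drop the index $\ell$ and write $\Pi_{s,t}=P_sP_{s+1}\cdots P_{t-1}$, with $\Pi_{t,t}=I$.

(i) *The reference chain forgets the target.* Call a law on $\Omega$ symmetric if it is invariant under permutations of the leaves. Under a symmetric law the leaves have a common marginal, while their targets run through all $q$ labels. On average one leaf has its target label, so $Y$ has mean zero. Each $P_t$ preserves symmetry, because all leaves enter the reference rule in the same way.

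Fix any deterministic sequence of values $\beta_t$, and consider a block of $n$ steps. Let $a$ be the leaf label that maximizes $g$ for the anchors at the start of the block. With probability

$$n(n-1)\cdots(n-q+1)\,(nq)^{-q}\Big(1-\frac{q+k-1}n\Big)^{n-q}\ge c_1,$$

the cell receives exactly $q$ proposals in the block, namely the label $a$ for each leaf. All of them are accepted, and the leaves then agree.

A state in which the leaves agree is symmetric. By the Markov property at the first such state, the paths that reach one contribute zero to the mean of $Y$ at all later times. So, for every law $\mathbf p$ and integer $L\ge1$,

$$|\mathbf p\,\Pi_{s,s+Ln}Y|\le(1-c_1)^L. \tag{A2}$$

This inequality holds for every sequence of values $\beta_t$. It therefore holds for the sequence realized by an adaptive schedule.

(ii) *The true process follows the reference chain.* Write

$$\mathbf p_{t+1}=\mathbf p_tP_t+\mathbf e_t+\mathbf z_t, \tag{A3}$$

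where $\mathbf z_t$ is $\mathbf p_{t+1}$ minus its conditional mean given the past and $\beta_t$. The $\mathbf z_t$ are martingale differences with $\|\mathbf z_t\|_1\le4/N_\ell$. The remaining term satisfies $\|\mathbf e_t\|_1\le C\kappa_\ell(t)/n$.

Fix $L$ and $\delta>0$. Each $N_\ell$ is a fixed fraction of $n$. By the inequalities of Azuma and Hoeffding and a union bound, there is a $c>0$ such that the following hold in every class with probability at least $1-e^{-cn}$:

- $\mathbf p_0$ is within $\ell_1$-distance $\delta$ of the uniform law;
- every sum of at most $Ln$ consecutive $\mathbf z_t$ with $t\le e^{cn}$ has $\ell_1$-norm at most $\delta$.

Assume this event. Let $0<t-s\le Ln$ and put $\mathbf S_j=\mathbf z_s+\dots+\mathbf z_j$. Summation by parts gives

$$\sum_{j=s}^{t-1}\mathbf z_j\Pi_{j+1,t}=\mathbf S_{t-1}+\sum_{j=s}^{t-2}\mathbf S_j(P_{j+1}-I)\Pi_{j+2,t}.$$

Stochastic matrices do not increase the $\ell_1$-norm, so this vector has norm at most $CL\delta$. Iterating eq. (A3) now gives

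$$\|\mathbf p_t-\mathbf p_s\Pi_{s,t}\|_1\le CL\delta+\frac Cn\sum_{j=s}^{t-1}\kappa_\ell(j). \tag{A4}$$

(iii) *Induction on $t$.* Suppose that $|M(X_j)|\le r$ for all $j<t$. If $t\ge Ln$, take $s=t-Ln$ and use eq. (A2). Otherwise take $s=0$; the uniform law is symmetric, so $|\mathbf p_0\Pi_{0,t}Y|\le\delta$. In both cases eqs (A1), (A4) and (37) give

$$|M(X_t)|\le(1-c_1)^L+CL\delta+CL\frac{c_0r}{\ln(3/r)}. \tag{A5}$$

Choose $L=\lceil c_1^{-1}\ln(3/r)\rceil$ and $\delta=r/(3CL)$. The first two terms are then at most $r/3$ each. So is the third if $c_0\le c_1/(6C)$. Hence $|M(X_t)|\le r$, and the induction continues up to time $e^{cn}$. ∎
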